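# Which Sparse Networks Can Be Discovered With Few Participants?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the discovery of a bounded-degree network from the hop distances between randomly chosen participants, all other nodes being hidden. For sparse random graphs, Anandkumar, Hassidim and Kelner obtained sublinear edit distance from a sublinear number of participants. We ask which classes of networks admit such a guarantee in the worst case, with the error measured against the whole topology.

For classes closed under subgraphs we give an exact answer. If deleting $o(n)$ links breaks every $n$-node member into pieces of at most $\log n$ nodes, then a vanishing fraction of participants suffices. Otherwise no fixed fraction below one suffices.

We also determine the optimal edit distance with $n^{1-\beta}\le n/\log n$ expected participants. As $\beta\to0$, it is $\Theta(n\beta)$ for forests, $n\beta^{1/2+o(1)}$ for planar and $K_h$-minor-free graphs ($h\ge5$), and $n\beta^{1/D+o(1)}$ for graphs with polynomial growth of integer degree $D\ge2$. The lower bounds assume that the degree and growth bounds are not too small, and they hold even if every path between participants is disclosed. The upper bounds are attained in polynomial time. Their proof gives a subgraph-count form of the Newman–Sohler theorem for minor-free graphs with the optimal exponent.

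## 1 Introduction

In network tomography, a few cooperating nodes measure the routes between them and try to infer the rest of the network. Anandkumar, Hassidim and Kelner [1] studied this task with randomly chosen participants. They showed that a sparse random graph, with its redundant hidden nodes removed, can be recovered up to $o(n)$ edits from $o(n)$ participants. They contrasted this with trees, whose accurate recovery requires the leaves to participate. They also gave a small network that is not identifiable even from all path lengths, and concluded that guarantees should be sought for particular classes of graphs.

We ask *which* classes these are. Is there a structural property that decides whether few participants suffice? When they do suffice, how does the error depend on their number?

The analysis in [1] benefits from rapidly growing neighborhoods, which place participants close to every hidden node. In the worst case, we find that the deciding property is of the opposite kind: the network must be easy to cut into small pieces. Trees and planar graphs can be discovered up to $o(n)$ edits, whereas subgraphs of expanders cannot.

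### 1.1 Summary of Contributions

All graphs have bounded degree, and each node participates independently with probability $\rho=n^{-\beta}$.

First, we prove a dichotomy for classes closed under subgraphs (Theorem 4). Either $\rho=e^{-\sqrt{\log n}}$ already gives edit distance $o(n)$, or the error is linear for infinitely many $n$ even when 99% of the nodes participate. A fragmentation condition determines which case holds.

Second, for $1/n\le\rho\le1/\log n$, we find the optimal worst-case error in three families (Theorems 2 and 3). The table omits constant factors. Its lower bounds need the mild conditions on the class parameters stated in Theorem 3.

| Class | Lower bound | Upper bound |
|---|---|---|
| Forests | $n\beta$ | $n\beta$ |
| Planar, or $K_h$-minor-free with $h\ge5$ | $n\beta^{1/2}$ | $n\beta^{1/2}e^{O(\sqrt{\log(1/\beta)})}$ |
| Growth of integer degree $D\ge2$ | $n\beta^{1/D}$ | $n\beta^{1/D}e^{O(\sqrt{\log(1/\beta)})}$ |

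Our algorithm only needs to know which participants are adjacent, while the lower bounds allow all routes to be disclosed. For these classes, second shortest paths therefore cannot improve the worst-case exponent.

Third, we show that two large minor-free graphs with the same counts of connected induced subgraphs on at most $s$ nodes are within $ns^{-1/2+o(1)}$ edits of each other (Corollary 1). The exponent $1/2$ is optimal.

### 1.2 Related Work

Reconstruction from distance queries [2, 3] allows any node to be queried. Berkolaiko et al. [4] treat exact recovery with hidden nodes from path correlation data. Neither setting concerns worst-case edit distance under random participation.

The closest results come from property testing. A class is *hyperfinite* if, for each $\varepsilon>0$, deleting $\varepsilon n$ links leaves components of bounded size. Building on [6, 7], Newman and Sohler [5] proved that local statistics determine a hyperfinite graph up to $\varepsilon n$ edits. Subgraph counts can be estimated from a node sample by inverse-probability weighting; see Klusowski and Wu [10]. Together, these facts already imply that hyperfinite classes can be discovered from $o(n)$ participants. Our contributions are the exact criterion, its converse, and the rates.

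The best quantitative tool we know for minor-free graphs is the partition oracle of Kumar, Seshadhri and Stolman [8], which explores $\varepsilon^{-C}$ nodes for a large constant $C$. Basu, Kumar and Seshadhri [9] showed that testing all planar properties takes $\exp(\Theta(\varepsilon^{-2}))$ queries. In our problem the scarce resource is the *size* of the subgraphs that are counted, and we reduce it to $\varepsilon^{-2-o(1)}$. We do so with signed combinations of overlapping pieces, so we do not obtain a faster partition oracle.

We borrow $\ell_1$-regularized PageRank [11], the metric uniformization theorem of Kelner, Lee, Price and Teng [13], and padded partitions [14, 15]. The matching step in Lemma 2 uses the idea of assignments with low switching cost [12]. The peeling rule in Appendix D follows Hassidim, Kelner, Nguyen and Onak [7].

## 2 System Model

### Notation

All graphs have maximum degree at most a fixed $d\ge3$. We write $|F|$ for the number of nodes of $F$, $F[U]$ for an induced subgraph, $\partial U$ for the set of links leaving $U$, and $\sqcup$ for disjoint union. The usual vector norms are $|\cdot|_1$ and $|\cdot|_\infty$. Implicit constants may depend on $d$ and on the class.

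### 2.1 Network Classes

A graph has *growth $(A,D)$* if every ball of radius $r\ge1$ has at most $Ar^D$ nodes. Let $\mathrm{frag}_M(G)$ be the least number of links whose deletion leaves components of at most $M$ nodes.

**Definition 1.** A class $\mathcal C$ is *log-fragmentable* if $\mathrm{frag}_{\log n}(G)=o(n)$, uniformly over its $n$-node members $G$.

Every hyperfinite class is log-fragmentable. A class containing an expander family is not.

### 2.2 Participation and Measurement Model

The unknown network is $G=(W,E)\in\mathcal C$, with $|W|=n$. Each node joins the participant set $V$ independently with probability $\rho$. We put
$$\beta=\frac{\log(1/\rho)}{\log n}.$$
The estimator knows $\mathcal C$, $n$ and $\rho$, and observes the hop distances between participants. This corresponds to the exact-distance setting of [1] with equal link lengths.

For converse results we also allow *full disclosure*, in which the estimator is given every simple path between participants, including the names of its hidden nodes.

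### 2.3 Performance Measure

The edit distance $\Delta(F,H)$ is the least number of link insertions and deletions that make $F$ isomorphic to $H$, ignoring isolated nodes. The optimal error is
$$\mathrm{Err}(\mathcal C,n,\rho)=\inf_{\widehat G}\ \max_{G\in\mathcal C,\ |G|=n}\mathbb E\,\Delta(\widehat G,G).$$

In [1] the isomorphism must also fix the participants. This can only increase the error, and it adds $O(\rho n)$ to the error of our algorithm. Theorems 2–4 therefore hold under either convention. Unlike [1], we compare the output with $G$ itself and do not discard hidden nodes of degree at most two.

## 3 Preliminaries

### 3.1 The Census and the Edit Norm

Let $\mathcal T_s$ be the set of isomorphism types of connected graphs with between $2$ and $s$ nodes. There are $s^{O(s)}$ such types. If all components of $F$ have at most $s$ nodes, its *census* $[F]\in\mathbb R^{\mathcal T_s}$ counts the components of each type. The *edit norm* is
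$$\|z\|=\min\Big\{\sum_{F,e}|a_{F,e}|\ :\ z=\sum_{F\in\mathcal T_s,\ e\in E(F)}a_{F,e}\big([F]-[F-e]\big)\Big\}.$$
Deleting links one at a time shows that $\|z\|\le ds|z|_1$.

### 3.2 Sketches

Connected sets of up to about $1/\beta$ nodes are occasionally sampled in full. We therefore want to approximate the census of a fragmented version of $G$ by a polynomial of about that degree.

**Definition 2.** Consider a class closed under induced subgraphs. A *sketch of order $s$* on this class is an isomorphism-invariant map $Z$ into $\mathbb R^{\mathcal T_s}$ with two properties:

1. $Z$ is additive over components, and $|Z(F)|_1\le s|F|$.
2. For each $F$, the map $U\mapsto Z(F[U])$ is a polynomial of degree at most $s$ in the indicators $\mathbb I[x\in U]$.

Its *defect* at $G$ is
$$\mathrm{def}(G)=\min_{G_0}\Big(|E(G)\setminus E(G_0)|+\|Z(G)-[G_0]\|\Big),$$
where $G_0$ ranges over spanning subgraphs with components of at most $s$ nodes.

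Put $\kappa(F)=\sum_U(-1)^{|F|-|U|}Z(F[U])$, summing over all node sets of $F$. Property 1 gives $\kappa(F)=0$ for disconnected $F$, and Property 2 gives $\kappa(F)=0$ for $|F|>s$. By Möbius inversion,
$$Z(G)=\sum_{U\text{ connected},\ |U|\le s}\kappa(G[U]).\tag{1}$$

## 4 Proposed Algorithm

### 4.1 Discovery From a Sketch

**Algorithm** $\mathsf{Census}(Z)$.

1. Form $G[V]$ by joining the participants at distance one.
2. Compute $\widehat Z=\sum_U\rho^{-|U|}\kappa(G[U])$, summing over connected $U\subseteq V$ with $|U|\le s$.
3. By linear programming, minimize $\|y-\widehat Z\|$ over $y\ge0$ with $\sum_Fy_F|F|\le n$.
4. Output $\lfloor y_F\rfloor$ disjoint copies of each $F\in\mathcal T_s$, with isolated nodes added to reach $n$ nodes.

### 4.2 The Diffusion Sketch

Our main sketch has two parameters: a large integer $M$ and a dimension $D\ge2$. For minor-free graphs we take $D=2$.

Let $L$ be the combinatorial Laplacian. For $t>0$ and a node $x$, let $g_{t,x}$ be the unique minimizer over $g\ge0$ of
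$$\tfrac12\langle g,(I+tL)g\rangle-g(x)+|g|_1/M.\tag{2}$$
This is a diffusion from $x$, truncated to at most $M$ nodes (Lemma 3). Set
$$T=M^{2/D},\qquad q=2^{\lceil\sqrt{\log_2T}\rceil},\qquad J=\lfloor\log_qT\rfloor,\qquad t_j=q^j.$$
Write $g^j_x=g_{t_j,x}$ for $1\le j\le J$, and let $g^0_x=\delta_x$ be the unit mass at $x$.

Truncation loses mass, and we correct the loss at successively finer scales:
$$r_J=\mathbf 1,\qquad r_{j-1}=r_j-\sum_xr_j(x)g^j_x\quad(1\le j\le J).$$
The corrections may be negative. They telescope to the exact identity
$$\sum_{j=0}^J\sum_xr_j(x)g^j_x=\mathbf 1.\tag{3}$$
The *diffusion sketch* replaces each function in (3) by the census of its level sets:
$$Z(G)=\sum_{j=0}^J\sum_xr_j(x)\int_0^\infty\Big[\,G[\{g^j_x>a\}]\,\Big]\,da.\tag{4}$$

## 5 Analysis

**Theorem 1 (Edit Distance Under $\mathsf{Census}$).** There is a constant $C=C(d)$ such that, for any sketch of order $s\ge2$ with $(s/\rho)^{Cs}\le n$,
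$$\mathbb E\,\Delta(\widehat G,G)\le2\,\mathrm{def}(G)+n^{3/4}.$$

**Theorem 2 (Achievable Rates).** Let $1/n\le\rho\le1/\log n$. With a suitable sketch, $\mathsf{Census}$ runs in polynomial time and has expected edit distance at most

- (a) $Cn\beta$ on forests;
- (b) $Cn\beta^{1/2}e^{C\sqrt{\log(1/\beta)}}$ on $K_h$-minor-free graphs;
- (c) $Cn\beta^{1/D}e^{C\sqrt{\log(1/\beta)}}$ on graphs of growth $(A,D)$ with $D\ge2$.

The constant $C$ depends only on $d$ and the class parameters.

**Corollary 1 (Subgraph Counts).** Let $s\ge2$, and let $G,H$ be $K_h$-minor-free graphs on $n$ nodes. Suppose that each connected graph with at most $s$ nodes has equally many induced copies in $G$ and $H$. Then
$$\Delta(G,H)\le ns^{-1/2}e^{O(\sqrt{\log s})}+s^{O(s)}.$$

**Remarks:**

*(i)* Only adjacency between participants is used. The algorithm therefore also works with unequal link lengths in a known interval $[a,b]$ with $b<2a$.

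*(ii)* The output agrees with $G$ on most links after relabeling, but it does not say how the pieces fit together globally. In these classes, edit distance is insensitive to that information.

**Proof Ideas:** The level sets in (4) have small total boundary, and their signed weights add up to one at every node. We show that any such system can be cut and reassembled into copies of $G$ at little more than the cost of its boundary. Thus we never have to compute a true partition locally. Each scale adds only $O(M)$ to the degree of the sketch. See Appendices A and B.

## 6 Converse Results & Discussion

### 6.1 Optimality of the Rates

**Theorem 3 (Lower Bound).** Let $D\ge1$ be an integer and $d\ge2D+2$. Suppose that $\mathcal C$ contains one of the following families of graphs of degree at most $d$:

- all trees, with $D=1$;
- all connected planar graphs, with $D=2$;
- all connected graphs of growth $(4\cdot3^D,D)$.

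There is $c>0$ such that, for large $n$ and $1/n\le\rho\le1/\log n$,
$$\mathrm{Err}(\mathcal C,n,\rho)\ge cn\beta^{1/D},$$
even under full disclosure.

**Proof Ideas:** We hide one bit at each node of a grid, and divide the grid into boxes of $\Theta(1/\beta)$ nodes. The participants see too few bits in any box to distinguish independent bits from codewords. Converting one network into the other requires cutting through a constant fraction of the boxes. See Appendix C, which also shows that the exponent in Corollary 1 is optimal.

### 6.2 Characterization of Discoverable Classes

**Theorem 4 (Dichotomy).** Let $\mathcal C$ be an infinite bounded-degree class closed under subgraphs.

- (a) If $\mathcal C$ is log-fragmentable, then $\mathrm{Err}(\mathcal C,n,e^{-\sqrt{\log n}})=o(n)$.
- (b) Otherwise, for every fixed $\rho<1$ there is $c>0$ such that $\mathrm{Err}(\mathcal C,n,\rho)\ge cn$ for infinitely many $n$, even under full disclosure.

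**Remarks:**

*(i)* If 99% participation gives error $o(n)$ on such a class, then so does vanishing participation.

*(ii)* The hard instances in (b) differ in hidden leaves. The theorem thus characterizes recovery of the whole topology, not of the minimal representation used in [1]. Hidden leaves alone do not force a linear error, as forests show.

**Proof Ideas:** For (a), repeated fragmentation makes the pieces so small that a crude local rule gives a sketch. For (b), the difficulty is that hidden nodes can be relabeled, so different configurations may be close in edit distance. Inside a small-set expander we construct a skeleton that is hard to fragment and has far more places for hidden leaves than branch points. Its approximate symmetries are then too few to absorb the hidden information. See Appendix D.

## 7 Conclusion

For bounded-degree classes closed under subgraphs, discovery from few participants is equivalent to fragmentation into logarithmic pieces. For forests, minor-free graphs and graphs of polynomial growth, the optimal error has the same exponent as the worst-case cost of cutting the network into pieces of $1/\beta$ nodes.

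We do not know whether the factor $e^{O(\sqrt{\log(1/\beta)})}$ can be removed. It also remains to characterize the classes whose minimal representations can be discovered.

## Appendix A: Proof of Theorem 1

**Lemma 1.** If all components of $F$ and $H$ have at most $s$ nodes, then
$$\|[F]-[H]\|\le\Delta(F,H)\le\|[F]-[H]\|+s^{O(s)}.$$

*Proof.* For the first inequality, delete links from both graphs until a largest common subgraph remains.

For the second, take an optimal representation of $[F]-[H]$ and round its coefficients toward zero. This gives graphs $B,B',Q,Q'$ such that
$$[F]-[H]=[B']-[B]+[Q']-[Q],$$
where $\Delta(B,B')\le\|[F]-[H]\|$ and $Q,Q'$ have $s^{O(s)}$ links. Up to isolated nodes, $F\sqcup B\sqcup Q$ is isomorphic to $H\sqcup B'\sqcup Q'$. Hence
$$\Delta(F\sqcup B,H\sqcup B)\le\|[F]-[H]\|+s^{O(s)}.$$

It remains to cancel $B$. Pad $F$ and $H$ to equal size, and take an optimal bijection $\pi:F\sqcup B\to H\sqcup B$. From each node of $F$, iterate $\pi$ until it reaches $H$. This defines a bijection $F\to H$.

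No link joins $B$ to $H$. So a link of $F$, followed under the iteration, either arrives as a link of $H$ or reaches a link that $\pi$ maps to a non-link. Different links have disjoint trajectories, so the new bijection destroys no more links than $\pi$. The same holds for the inverses, which gives $\Delta(F,H)\le\Delta(F\sqcup B,H\sqcup B)$. ∎

By (1), $\widehat Z$ is unbiased. Each of its coefficients satisfies $|\kappa(G[U])|_1\le2^ss^2$. Each node lies in $e^{O(s)}$ connected sets of size at most $s$, and disjoint sets are sampled independently. Every coordinate of $\widehat Z$ therefore has variance at most $n(s/\rho)^{O(s)}$, and
$$\mathbb E\|\widehat Z-Z(G)\|\le\sqrt n\,(s/\rho)^{O(s)}.$$

Let $G_0$ attain the defect. Its census is feasible in Step 3, so $\|y-[G_0]\|\le2\|\widehat Z-[G_0]\|$. Rounding $y$ costs $s^{O(s)}$. Lemma 1 now gives
$$\mathbb E\,\Delta(\widehat G,G)\le2\,\mathrm{def}(G)+\sqrt n\,(s/\rho)^{O(s)}.$$
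The last term is at most $n^{3/4}$ when $C$ is large. ∎

We will also use the following consequence of Lemma 1. Suppose $Z(G)$ is the expected census of $G-X$ for a random link set $X$. Taking $G_0=G-X_0$ for an outcome with $|X_0|\le\mathbb E|X|$ gives
$$\mathrm{def}(G)\le3\,\mathbb E|X|.\tag{5}$$

## Appendix B: Proof of Theorem 2 and Corollary 1

### B.1 Reassembling Signed Pieces

**Lemma 2.** Let $2\le M\le s$. Give real weights $w(P)$ to node sets $P$ of size at most $M$, and suppose that at every node
$$\sum_Pw(P)\mathbf 1_P=1,\qquad\sum_P|w(P)|\mathbf 1_P\le\Lambda\le M.$$
Put $b=\sum_P|w(P)|\,|\partial P|$. Then deleting at most $b$ links gives a graph $G_0$ with components of at most $M$ nodes such that
$$\Big\|\sum_Pw(P)\big[G[P]\big]-[G_0]\Big\|=O\big((\Lambda+\log M)\,b+n/M\big).$$

*Proof.* Give each $P$ an independent exponential clock of rate $|w(P)|$, and assign each node to the first set containing it. The total rate at each node is at least one. A link $e$ is therefore cut with probability at most $\sum_{P:e\in\partial P}|w(P)|$. Choose an outcome cutting at most $b$ links, and delete those links to obtain $G_0$.

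Replacing each $G[P]$ by $G_0[P]$ changes the weighted sum by at most $\Lambda b$ in norm. Add the set $W$, which has no boundary, with weight $-1$. The weights at each node now sum to zero.

Let $N=M^3$, and independently take $\mathrm{Poisson}(N|w(P)|)$ copies of each $G_0[P]$. Let $F_+$ and $F_-$ be the disjoint unions of the copies of positive and negative weight. By convexity and Lemma 1, the norm left to bound is at most $\mathbb E\,\Delta(F_+,F_-)/N$.

Put all pairs consisting of a positive and a negative copy in one uniformly random order. At each node $u$, match the copies containing $u$ greedily in this order, and call the matching $\mu_u$. The number of unmatched copies is the absolute value of a centered variable of variance at most $N(\Lambda+1)$. Its expectation is $O(N/M)$.

We claim that adding one copy to a collection, giving $k$ copies in all, changes at most $2(1+\log k)$ greedy pairs in expectation. Run the two greedy processes together. Their sets of free copies always differ by one extra copy. Suppose the larger free set has $i$ positive and $j$ negative copies. Its next available pair is uniform, and so contains the extra copy with probability at most $1/\min(i,j)$. In that case only one process takes the pair, and the partner becomes the extra copy. Otherwise both take it. Since $\min(i,j)$ decreases at least once in every two steps, the claim follows.

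For a link $uv$, let $Y_{uv}$ count the copies containing exactly one endpoint. Apply the claim once for each such copy. The number of copies meeting $\{u,v\}$ is Poisson with mean $O(M^4)$, so Poisson size-biasing and Jensen's inequality give
$$\mathbb E|\mu_u\triangle\mu_v|=O(\log M)\,\mathbb EY_{uv}.$$
Also, $\sum_{uv}\mathbb EY_{uv}\le Nb$.

The matchings $\mu_u$ define a partial bijection between the nodes of $F_+$ and $F_-$. A copy of $uv$ is preserved whenever its piece has the same partner at $u$ and at $v$. The number of copies of $uv$ that are not preserved is at most $2|\mu_u\triangle\mu_v|$ plus the number unmatched at $u$. Summing over links gives $\mathbb E\,\Delta(F_+,F_-)=O(Nb\log M+Nn/M)$. ∎

### B.2 Truncated Diffusions

Let $R_t=(I+tL)^{-1}$. This matrix is symmetric and nonnegative, with row sums one. Write $\mathrm{TV}(g)=\sum_{uv\in E}|g(u)-g(v)|$.

**Lemma 3.** Let $M\ge2$, $g=g_{t,x}$ and $\nu_{t,x}=\delta_x-(I+tL)g$.

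1. The support of $g$ contains $x$ and has at most $M$ nodes. Moreover, $0\le g\le R_t\delta_x$.
2. $|\nu_{t,x}|_1\le\sum_y\min\{R_t(x,y),1/M\}$.
3. $\mathrm{TV}(g)\le\sqrt{2d\log(1+M)/t}$.
4. Compute $g$ in $F[U]$. Any function of $g$ and the graph induced on its support, set to zero when $x\notin U$, has degree at most $(d+1)M$ in the indicators of $U$.

*Proof.* Write $\nu=\nu_{t,x}$. The optimality conditions for (2) say that $\nu\le1/M$, with equality on the support of $g$. Outside the support,
$$\nu(y)=\delta_x(y)+t\sum_{z\sim y}g(z)\ge0.$$
Thus $x$ is in the support, and $0\le\nu\le1/M$. Summing the definition of $\nu$ gives $|\nu|_1+|g|_1=1$, so the support has at most $M$ nodes. The vector $R_t\delta_x-g=R_t\nu$ lies between $0$ and $\min\{R_t\delta_x,1/M\}$, and its sum is $|\nu|_1$. This proves parts 1 and 2.

For part 3, use $\log(a/b)\ge(a-b)/a$ for $a\ge b>0$ to obtain
$$t\sum_{uv\in E}\frac{(g(u)-g(v))^2}{\max\{g(u),g(v)\}+1/M}\le\langle tLg,\log(1+Mg)\rangle\le\log(1+M).$$
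The last step uses $tLg=\delta_x-\nu-g\le\delta_x$. Over the links meeting the support, the denominators sum to at most $2d$. Now apply Cauchy–Schwarz.

For part 4, fix a candidate support $S\ni x$ with $|S|\le M$. Solving the optimality equations on $S$, and checking positivity and the remaining inequalities, involves only the indicators of $S$ and its neighbors in $F$. When $x\in U$, exactly one candidate passes. Summing over candidates proves the degree bound. ∎

Define the average leakage by
$$\lambda(t)=\frac1n\sum_{x,y}\min\{R_t(x,y),1/M\}.$$

**Lemma 4.** In cases (b) and (c) of Theorem 2, $\lambda(t)=O\big(\sqrt{t/T}\,\log^2M\big)$ for $1\le t\le T$.

*Proof.* We use three known results. In the last two, a node is called *$a$-padded* if its distance from the complement of its part is at least $a$.

- **Uniformization [13].** For a $K_h$-minor-free graph and an integer $m\ge2$, there is $\omega:W\to[0,\infty)$ with $\sum_x\omega(x)^2\le n$ such that, under link lengths $\omega(u)+\omega(v)$, every set of $m$ nodes has diameter at least $c_h\sqrt m$.
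- **Minor-free partitions [14].** For any link lengths on such a graph and any $r>0$, there is a random partition into sets of diameter at most $r$ in which each node is $c_h'r$-padded with probability at least $1/2$.
- **General partitions [15].** The same holds in any finite metric with padding $cr/\log(2B)$, where $B$ bounds the sizes of balls of radius $r$.

Put $m=\lceil M\sqrt{t/T}\rceil$, so that $\sqrt M\le m\le M$. Use the first two results in case (b), and the third with unit lengths in case (c). In either case we obtain lengths $l(e)$ with $\sum_el(e)^2=O(n)$ and a random partition into sets of at most $m$ nodes. Each node is $a$-padded with probability at least $1/2$, where $a=c\,m^{1/D}/\log M$.

Fix an outcome, and let $P(x)$ be the part containing $x$. With orthonormal vectors $\mathbf e_P$, define
$$\Phi(x)=\min\{a,\mathrm{dist}_l(x,W\setminus P(x))\}\,\mathbf e_{P(x)}.$$
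Across a link $uv$ we have $|\Phi(u)-\Phi(v)|^2\le2l(uv)^2$. Since $I-R_t\preceq tL$,
$$\sum_{x,y}R_t(x,y)|\Phi(x)-\Phi(y)|^2\le2t\sum_{uv\in E}|\Phi(u)-\Phi(v)|^2=O(tn).$$
If $x$ is padded and $y\notin P(x)$, then $|\Phi(x)-\Phi(y)|\ge a$. Consequently
$$\sum_{x\text{ padded}}\sum_y\min\{R_t(x,y),1/M\}\le nm/M+O(tn/a^2).$$
Averaging over partitions gives
$$\lambda(t)=O\big(\sqrt{t/T}+(t/T)^{1-1/D}\log^2M\big).$$
This suffices because $D\ge2$. ∎

### B.3 Parts (b) and (c)

By Lemma 3(1), $\sum_xg^j_x\le\mathbf 1$. Hence $|r_j|_\infty\le2^{J-j}$. Splitting the functions in (3) into level sets gives weights as in Lemma 2, with
$$\Lambda=2^{J+1},\qquad b=O\Big(\sum_{j=0}^J|r_j|_1\sqrt{\log M/t_j}\Big).\tag{6}$$
Here we used Lemma 3(3) and the identity $\int_0^\infty|\partial\{g>a\}|\,da=\mathrm{TV}(g)$.

To bound $|r_j|_1$, write $R^{(j)}=R_{t_j}$ and $e_j=\sum_xr_j(x)\nu_{t_j,x}$. Then $|e_j|_1\le2^Jn\lambda(t_j)$ and
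$$r_{j-1}=(I-R^{(j)})r_j+R^{(j)}e_j.$$
Since $(I-R^{(J)})\mathbf 1=0$, for $j<J$ we obtain
$$r_j=\sum_{i=j+1}^J\Big(\prod_{k=j+1}^{i-1}(I-R^{(k)})\Big)R^{(i)}e_i.$$
All these matrices commute, and
$$(I-R_{t'})R_t=\frac{t'}{t}\,R_{t'}(I-R_t).$$
The matrix applied to $e_i$ therefore has $\ell_1$ operator norm at most $2^Jt_{j+1}/t_i$. Lemma 4 now gives
$$|r_j|_1=O\Big(J4^Jn\sqrt{t_{j+1}/T}\,\log^2M\Big).$$
This bound also holds for $j=J$, because $t_{J+1}>T$. Both $J$ and $\log q$ are $O(\sqrt{\log M})$, so (6) yields
$$b=O\big(J^24^Jn\sqrt{q/T}\,\log^3M\big)=nM^{-1/D}e^{O(\sqrt{\log M})}.$$

The map (4) is isomorphism-invariant and additive, and $|Z(F)|_1\le2^{J+1}|F|$. Its $j=0$ term is zero. After expanding the $r_j$, every other term is a product of at most $J$ functions covered by Lemma 3(4). Thus (4) is a sketch of any order $s\ge J(d+1)M$.

For large $s$, take $M=\lfloor s/((d+1)\log_2s)\rfloor$. Lemma 2 gives
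$$\mathrm{def}(G)\le ns^{-1/D}e^{O(\sqrt{\log s})}.\tag{7}$$

Choose $s=\lfloor c/\beta\rfloor$ with $c$ small. Then $s\le\log n\le1/\rho$, so the hypothesis of Theorem 1 holds. Parts (b) and (c) follow. If $s$ is bounded by a constant, they hold trivially with the zero sketch.

On graphs with at most $s$ nodes, the sketch can be evaluated in time $s^{O(s)}$ by enumerating supports and solving linear systems. The linear program also has size $s^{O(s)}$. The running time is therefore polynomial in $n$.

For Corollary 1, equation (1) gives $Z(G)=Z(H)$. Apply (7) with $D=2$ to both graphs, and then apply Lemma 1. ∎

### B.4 Part (a)

Call a link of a forest *heavy* if each of its two sides has at least $M$ nodes. In each component the heavy links form a subtree, which we call the skeleton. The skeletons have at most $n/M$ leaves in total. Hence there are at most $n/M$ *junctions*, meaning nodes on three or more heavy links.

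The components formed by the other links are called *bushes*. Each consists of a central node and at most $d$ branches with fewer than $M$ nodes. The central node is the bush's skeleton node if it has one, and a centroid otherwise. So a bush has at most $dM$ nodes.

Removing the junctions splits the skeletons into paths. Along each path, lay out consecutive intervals whose lengths are the bush sizes. Mark a node if its interval meets a uniformly shifted copy of $M\mathbb Z$. Let $X$ consist of the heavy links at marked nodes and junctions. Then $\mathbb E|X|\le2dn/M$, and every component $P_x$ of $G-X$ has at most $dM$ nodes, where $P_x$ denotes the component containing $x$.

Let $Z(G)$ be the expected census of $G-X$, that is,
$$Z(G)=\sum_x\mathbb E\big([P_x]/|P_x|\big).$$
If the bush of $x$ has no skeleton node or contains a junction, it equals $P_x$. Otherwise, to find the law of $P_x$, follow the skeleton in each direction until reaching a junction, an end, or a total bush size above $M$. In either case, the bushes encountered form a subtree $Q$ with $O(M)$ nodes and at most $2d$ outgoing links.

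Test heaviness by depth-first searches in a fixed node order, stopped after $M$ nodes. Only links incident to $Q$ are tested. Every search entering an outside branch visits an initial segment of the same ordering of that branch. All the searches together therefore visit $O(M)$ nodes.

Thus each summand of $Z(F[U])$ is computed by a decision tree of depth $O(M)$ in the indicators of $U$, and so has degree $O(M)$. By (5), the defect is $O(n/M)$. Apply Theorem 1 with $M=\lfloor c/\beta\rfloor$. The running time and the case of bounded $M$ are handled as above. ∎

## Appendix C: Proof of Theorem 3

**Construction.** Let $\ell$ be the least integer with $m=\ell^D\ge C_0/\beta$, where $C_0$ is a large constant. Take the largest grid $[N]^D$ with $\ell\mid N$ and $3N^D\le n$. Divide it into boxes of side $\ell$.

At each grid node $x$, attach a gadget with two new nodes $x',x''$. Join $x'$ to $x$. Join $x''$ to $x$ if the bit at $x$ is one, and to $x'$ if it is zero. Attach any leftover nodes as a path at a corner. The network is connected, has degree at most $2D+2$, and has growth $(4\cdot3^D,D)$. It is a tree for $D=1$ and is planar for $D=2$.

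By the Gilbert–Varshamov bound, there is $a=a(D)>0$ and, for large $m$, a binary linear code of length $m$ with at most $\exp(m/2^{D+5})$ words and dual distance greater than $am$. Any set of at most $am$ coordinates of a random codeword is uniform. Let $G$ have independent uniform bits, and let $G'$ have an independent uniform codeword in each box.

**Indistinguishability.** The probability that some box has more than $am$ gadgets containing participants is at most
$$n2^m(2\rho)^{am}\le n\rho^{am/2}\le n^{1-aC_0/2}=o(1).$$
Outside this event, couple $G$ and $G'$ to agree on all gadgets containing participants. No simple path between participants enters any other gadget. The observations then coincide, even under full disclosure.

**Separation.** A *window* is an array of $m$ bits obtained by restricting a lattice-isometric image of a tiling by codewords to one box. There are at most $2^DD!\,m\,e^{m/32}$ windows.

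Call a box of $G$ *exceptional* if it agrees with some window in at least $3m/4$ positions. By Hoeffding's inequality this has probability at most $2^DD!\,m\,e^{m/32-m/8}\le1/8$. So, with probability at least $3/4$, fewer than half the boxes are exceptional. We show that in this case $\Delta(G,G')\ge cn/\ell$ for every possible $G'$.

Suppose a bijection $\pi:G\to G'$ uses fewer edits. Call a grid node $x$ *safe* if the cube $x+\{-1,0,1\}^D$ lies in the interior of the grid and no edit touches it. Nodes of this cube have degree at least three, so their images are grid nodes.

On this cube, $\pi$ is a lattice isometry. Indeed, it maps the $2D$ grid neighbors of $x$ onto those of $\pi(x)$. Non-opposite neighbors lie on a four-cycle through $x$, so they remain non-opposite. Four-cycles then determine the rest of the cube. The isometries at adjacent safe nodes coincide, because their cubes overlap in an affinely spanning set. Finally, $x$ and $\pi(x)$ have equal degree and hence equal bits.

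At least half the boxes avoid the grid boundary and contain $O(c\ell^{D-1})$ unsafe nodes. For small $c$, the isoperimetric inequality for a box shows that the safe nodes in each such box have a component of size at least $3m/4$. On that component, $\pi$ is a single isometry preserving the bits. These boxes are therefore exceptional, which is a contradiction.

Hence, with probability at least $3/4-o(1)$, the two networks give identical observations and are at distance at least $cn/\ell$. By the triangle inequality, any estimator has expected error $\Omega(n/\ell)=\Omega(n\beta^{1/D})$ under one of the two distributions. ∎

**Optimality in Corollary 1.** Take $D=2$, choose $\ell=\Theta(\sqrt s)$ with $am\ge s$, and fix a large grid. Let $G$ be the disjoint union of the networks for all bit arrays. Let $H$ be the disjoint union of the networks for all codeword arrays, each repeated equally often so that $|H|=|G|$.

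An induced subgraph on at most $s$ nodes depends on at most $s$ bits, so the counts in $G$ and $H$ agree exactly. At most an eighth of the boxes of $G$ are exceptional, and the separation argument gives $\Delta(G,H)=\Omega(|G|/\sqrt s)$. The same holds for any number of disjoint copies of the two graphs.

## Appendix D: Proof of Theorem 4

### D.1 Part (a)

Apply log-fragmentability four times, each time to the sufficiently large components. This gives $\varepsilon=\varepsilon_n\to0$ such that every $F\in\mathcal C$ with at most $n$ nodes satisfies
$$\mathrm{frag}_M(F)\le\varepsilon|F|,\qquad M=\lceil\log\log\log\log n\rceil.$$

We remove pieces in rounds. A *candidate* is a connected set $P$ of at most $M$ nodes with $|\partial P|\le4\varepsilon|P|$ in the current graph. Rank the candidates randomly, and remove each one that precedes all other candidates it intersects.

The current graph belongs to $\mathcal C$. In an optimal fragmentation of it, the parts that are not candidates cover at most half the nodes. Each candidate intersects $e^{O(M)}$ others. So each round removes at least an $e^{-O(M)}$ fraction of the remaining nodes in expectation. After $R=e^{O(M)}$ rounds, at most $ne^{-M}$ nodes remain in expectation, and we isolate them. The expected number of cut links is at most $4\varepsilon n+dne^{-M}=o(n)$.

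The law of the piece containing a node depends only on its ball of radius $O(MR)$. The expected census is therefore a sketch of order $s=d^{O(MR)}=(\log n)^{o(1)}$. Its defect is $o(n)$ by (5), and Theorem 1 applies with $\rho=e^{-\sqrt{\log n}}$. ∎

### D.2 Part (b)

**Step 1: a small-set expander.** There are $\varepsilon>0$ and arbitrarily large $F\in\mathcal C$ such that, with $n=|F|$,
$$|\partial U|>\varepsilon|U|\quad\text{whenever }1\le|U|\le\log^2n.\tag{8}$$
Otherwise, for every $\varepsilon$, we could repeatedly remove sets violating (8) and reach pieces of size at most $\log^2n$ at cost $\varepsilon n$. A second pass would reach size at most $\log n$, making $\mathcal C$ log-fragmentable. The components of $F$ are large and inherit (8), so we may assume $F$ is connected.

Deleting the links at nodes of degree at least three leaves paths and cycles. A further $o(n)$ deletions leave pieces of size at most $\log^2n$. By (8), $F$ must therefore have $\Omega(n)$ nodes of degree at least three. Choose $\Omega(n)$ of them with disjoint stars, and extend these stars to a spanning tree $T$. Then $T$ has at least $an$ *forks*, meaning nodes of degree at least three in $T$, where $a=a(d,\varepsilon)>0$.

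**Step 2: a skeleton with many sites.** Let $K$ be a large constant. Implicit constants below do not depend on $K$. Partition $T$ into subtrees, called blocks, with between $K$ and $(d+1)K$ nodes.

At least $an/(2(d+1)K)$ blocks contain $aK/2$ forks or more. Each such block contains a path through at least $\log_d(aK/2)$ forks. Indeed, after rooting the block at a fork, every fork has at most $d$ nearest fork descendants. Choose one such path in each of these blocks, and a one-node path in every other block.

Draw $\lfloor n/K\rfloor$ links of $F$ independently and uniformly, forming a set $Y$. Let $T'$ be the smallest subtree of $T$ containing the chosen paths and the endpoints of $Y$. Put $S=T'\cup Y$.

Call a node *special* if it is an end of a chosen path, an endpoint of $Y$, or has degree at least three in $T'$. There are at most $8n/K$ special nodes, and all other nodes of $S$ have degree two in $S$.

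A *site* is a non-special fork on a chosen path. For large $K$, the number of sites is
$$m=\Omega\big((n/K)\log K\big).\tag{9}$$
Each site has a neighbor in $T$ outside $T'$. Choose one as its *tip*. Different sites have different tips, since $T'$ is a subtree.

**Step 3: the skeleton is hard to fragment.** We claim that, for small $\delta=\delta(K)>0$, the set $Y$ can be chosen so that the following holds. For every $X\subseteq E(F)$ with $|X|\le\delta n$, at most $n/K$ nodes lie in components of $(T\cup Y)-X$ of size at most $\log^2n$.

Fix $X$, and add the draws to $T-X$ one at a time, skipping those in $X$. While more than $n/K$ nodes lie in small components, (8) supplies at least $\varepsilon n/(2K)-\delta n\ge\varepsilon n/(4K)$ usable links between components. Each draw then merges two components with probability at least $\varepsilon/(2dK)$.

At most $\delta n$ merges are possible. For small $\delta$, the failure probability is therefore $e^{-\Omega(n/K^2)}$. There are $e^{O(\delta\log(1/\delta))n}$ choices of $X$, so a union bound proves the claim. Fix such a set $Y$.

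Every block meets $T'$, so each subtree hanging off $T'$ lies within one block and has $O(K)$ nodes. It follows that all but $n/K$ nodes of $S$ lie in components of $S-X$ of size $\Omega(\log^2n/K)$. Call these components *large*. There are $O(Kn/\log^2n)$ of them.

**Step 4: few configurations are close together.** For $z\in\{0,1\}^m$, let $G_z$ be the spanning subgraph of $F$ consisting of $S$ and the link from site $i$ to its tip whenever $z_i=1$. Then $G_z\in\mathcal C$. We claim that, for small $\delta$ and any fixed $z'$,
$$\#\{z:\Delta(G_z,G_{z'})\le\delta n\}\le e^{O(n/K)}.\tag{10}$$

For each such $z$ there is an isomorphism $\pi:G_z-X\to G_{z'}-X'$ with $|X|+|X'|\le\delta n$. We encode $z$ as follows.

- Specify $X$ and $X'$. There are $e^{O(\delta\log(1/\delta))n}$ choices.
- Fix a rooted spanning tree of each large component of $S-X$, and specify the images of the roots. There are $n^{O(Kn/\log^2n)}=e^{o(n)}$ choices.
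- Extend $\pi$ from parents to children. Let $y$ be a child of a non-root node $x$, where neither node is special or incident to $X$. Then $\pi(y)$ is forced. It is the only neighbor of $\pi(x)$ in $G_{z'}-X'$ that has degree at least two and is not the image of the parent of $x$. The other $O(n/K+\delta n)$ steps have at most $d$ choices each.
- Specify the bits at sites that are incident to $X$ or lie outside the large components. There are at most $n/K+2\delta n$ such bits.

Every remaining bit is determined by the degree of the image of its site. Taking $\delta\log(1/\delta)\le1/K$ proves (10).

**Step 5: the information bound.** Choose $z$ uniformly. Even under full disclosure, the observations depend only on $V$ and the bits whose tips participate. Reveal all of these. With probability $1-o(1)$, at least $(1-\rho)m/2$ bits remain independent and uniform.

All graphs $G_z$ within $\delta n/2$ edits of a given output are within $\delta n$ edits of each other. By (10), the probability of achieving error at most $\delta n/2$ is at most
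$$o(1)+e^{O(n/K)}\,2^{-(1-\rho)m/2}.$$
By (9), this tends to zero once $K$ is large enough in terms of $\rho$. ∎
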